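# An adapted metric for generalized eigenvalue clusters of a perturbed matrix pencil

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized eigenspace decomposition computes a canonical polyadic decomposition by splitting the generalized eigenvalues of matrix pencils into clusters. For a real, slice mix invertible $R\times R\times 2$ tensor of real rank $R$, Evert, Vandecappelle, and De Lathauwer gave a noise level below which such clusters stay separated. We give a short proof of their theorem with the same constants. The proof replaces the chordal metric by a metric built from the perturbation, and its only outside ingredient is the continuity of matrix eigenvalues. It shows that the original hypothesis on the distance to a singular pencil is redundant. It also applies when the spectral norm of a real perturbation is taken over real vectors only, a case in which the chordal Bauer–Fike inclusion can fail.

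**Key words.** tensors, canonical polyadic decomposition, generalized eigenvalues, chordal metric, spectral norm

**AMS subject classifications.** 15A69, 15A22, 15A42

## 1. Introduction

The canonical polyadic decomposition (CPD) writes a tensor as a shortest sum of rank one terms. For many low-rank tensors it can be obtained from the generalized eigenvectors of a matrix pencil, but noise makes these vectors unreliable when generalized eigenvalues are close. The generalized eigenspace decomposition (GESD) of Evert, Vandecappelle, and De Lathauwer [5] therefore separates only clusters of eigenvalues, and leaves the splitting of each cluster to other pencils. The main theorem of that article [5, Theorem 3.1] says how much noise a real diagonalizable pencil can absorb while keeping $J$ separated clusters.

The proof in [5], which is the only one we know, starts from the Bauer–Fike theorem [1]. The version of that theorem for pencils is classical [3], [10, Chapter VI, Theorem 2.7]. Evert and De Lathauwer [4, Theorems 2.8 and 4.3] stated it in the tensor spectral norm and used it to keep distinct eigenvalues apart. Taking these results as input, the argument in [5] forms connected unions of Bauer–Fike balls, compares the real and complex unions by induction, and separates the real ones by cuts. A second hypothesis on the noise prevents the pencil from becoming singular.

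In this article we prove the theorem directly. The perturbation defines a norm on $\mathbb C^2$, and every norm on $\mathbb C^2$ defines a metric on lines. In this metric the Bauer–Fike inclusion takes one line, and the separation bound is a triangle inequality. We use no result of [4] or [5], we need no analysis of connected components or comparison of real and complex regions, and we drop the second hypothesis.

Several ingredients are old. The singular value estimate is the one behind the Bauer–Fike theorem, and following eigenvalues along a segment is the usual counting argument for Gershgorin discs. The grouping of eigenvalues by their largest gaps comes from [5]. Variants of the chordal metric based on $p$-norms appear in [8], and we claim no novelty for the elementary Lemma 2.3. What we add is the choice of a norm that depends on the perturbation, and the resulting proof.

### 1.1. Notation and definitions

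We write $\|\cdot\|_2$ for the Euclidean norm and the induced matrix norm, and $\sigma_{\min}$ for the smallest singular value. A **pencil** is a tensor $\mathcal M$ of size $R\times R\times 2$, with frontal slices $\mathbf M_1,\mathbf M_2$. It is **slice mix invertible** if some real linear combination of its slices is invertible. For $\mathbf x,\mathbf y\in\mathbb C^2$, set
$$
[\mathbf x,\mathbf y]=x_1y_2-x_2y_1,\qquad \mathcal M(\mathbf x)=x_2\mathbf M_1-x_1\mathbf M_2 .
$$

The **spectral norm** $\|\mathcal M\|_{\rm sp}$ is the maximum of $|\sum m_{ijk}a_ib_jc_k|$ over unit vectors $\mathbf a,\mathbf b,\mathbf c$. For a complex tensor these vectors are complex. For a real tensor one may use either real or complex vectors, and the two values can differ [6]. Our results hold under both conventions, since the proof only needs
$$
\|\mathcal M(\mathbf x)\|_2\le\|\mathcal M\|_{\rm sp}\|\mathbf x\|_2\qquad\text{for all real }\mathbf x. \tag{1.1}
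$$

### 1.2. Generalized eigenvalues and the chordal metric

Let $\mathcal M$ be slice mix invertible. A line $\operatorname{span}(\mathbf x)\subset\mathbb C^2$ is a **generalized eigenvalue** of $\mathcal M$ if $\det\mathcal M(\mathbf x)=0$. There are $R$ such lines, counted with multiplicity. We represent lines by nonzero vectors. The **chordal distance** between two lines is the sine of the angle between them,
$$
\chi(\mathbf x,\mathbf y)=\frac{|[\mathbf x,\mathbf y]|}{\|\mathbf x\|_2\|\mathbf y\|_2}.
$$
The distance between two finite sets of lines is the least distance between their members.

Suppose $\mathcal T=[\![\mathbf A,\mathbf B,\mathbf C]\!]=\sum_{r=1}^R\mathbf a_r\otimes\mathbf b_r\otimes\mathbf c_r$ is a pencil, where $\mathbf a_r,\mathbf b_r,\mathbf c_r$ are the columns of $\mathbf A,\mathbf B,\mathbf C$. Then
$$
\mathcal T(\mathbf x)=\mathbf A\operatorname{diag}\big([\mathbf c_1,\mathbf x],\dots,[\mathbf c_R,\mathbf x]\big)\mathbf B^{\rm T}.
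$$
If $\mathcal T$ is slice mix invertible, it follows that $\mathbf A$ and $\mathbf B$ are invertible and that the generalized eigenvalues are the spans of the $\mathbf c_r$. Moreover,
$$
\sigma_{\min}(\mathcal T(\mathbf x))\ge\sigma\min_r|[\mathbf c_r,\mathbf x]|,\qquad\text{where }\ \sigma:=\sigma_{\min}(\mathbf A)\,\sigma_{\min}(\mathbf B). \tag{1.2}
$$

We use one standard fact [7, Chapter II, Theorems 5.1 and 5.2], [2, Section VI.1]. *If a square matrix depends continuously on $t\in[0,1]$, then its eigenvalues, with multiplicity, can be listed as continuous functions of $t$.*

### 1.3. Guide to the reader

Section 2 states and proves the theorem, then applies it to tensors with more than two slices. Section 3 gives an example that compares the adapted metric with the chordal metric.

## 2. A bound for separated eigenvalue clusters

**Theorem 2.1.** *Let $\mathcal T\in\mathbb R^{R\times R\times2}$ be slice mix invertible, with real rank $R$ and real CPD $[\![\mathbf A,\mathbf B,\mathbf C]\!]$. Normalize and order the columns of $\mathbf C$ so that*
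$$
\mathbf c_r=\pm(\cos\theta_r,\sin\theta_r),\qquad 0\le\theta_1\le\dots\le\theta_R<\pi,
$$
*and put $\mathbf c_{R+1}=\mathbf c_1$. Assume $\mathcal T$ has at least $J$ distinct generalized eigenvalues. Let $\delta$ be the $J$th largest of the $R$ numbers $\chi(\mathbf c_r,\mathbf c_{r+1})/2$, and let $\sigma=\sigma_{\min}(\mathbf A)\sigma_{\min}(\mathbf B)$. Let $\mathcal Y$ be a real or complex tensor of size $R\times R\times 2$ with*
$$
\epsilon:=\|\mathcal T-\mathcal Y\|_{\rm sp}<\sigma\delta .
$$
*Then $\mathcal Y$ is slice mix invertible, and its generalized eigenvalues can be divided into $J$ nonempty sets $\mathscr L^1,\dots,\mathscr L^J$ such that*
$$
\chi(\mathscr L^j,\mathscr L^\ell)\ge2\delta-\frac{2\epsilon}{\sigma}>0\qquad\text{for all }j\ne\ell. \tag{2.1}
$$
*In particular, $\mathcal Y$ has at least $J$ distinct, possibly complex, generalized eigenvalues.*

**Remark 2.2.** The statement in [5] assumes $\epsilon<\min\{\epsilon_1,\epsilon_2\}$. Here $\epsilon_1=\sigma\delta$, and $\epsilon_2$ is the distance from $\mathcal T$ to the pencils that are not slice mix invertible. It is noted there that $\epsilon_1\le\epsilon_2$ when $J=R$. Step 3 below shows that $\epsilon_1\le\sigma/2\le\epsilon_2$ for every $J$.

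The idea of the proof is that (1.1) controls the perturbation only at real vectors, while the eigenvalues of $\mathcal Y$ may be complex. We therefore enlarge the Euclidean norm until the same bound holds on all of $\mathbb C^2$, without changing the norm of any real vector. The next lemma shows that this does not harm the triangle inequality.

**Lemma 2.3.** *Let $N$ be any norm on $\mathbb C^2$. For nonzero $\mathbf x,\mathbf y$, define*
$$
d(\mathbf x,\mathbf y)=\frac{|[\mathbf x,\mathbf y]|}{N(\mathbf x)N(\mathbf y)} .
$$
*Then $d$ is a metric on the lines of $\mathbb C^2$.*

*Proof.* The function $d$ is symmetric, depends only on the two lines, and vanishes exactly when they agree. Expanding both sides verifies the identity
$$
[\mathbf x,\mathbf z]\,\mathbf y=[\mathbf y,\mathbf z]\,\mathbf x+[\mathbf x,\mathbf y]\,\mathbf z .
$$
Apply $N$ and divide by $N(\mathbf x)N(\mathbf y)N(\mathbf z)$ to get $d(\mathbf x,\mathbf z)\le d(\mathbf y,\mathbf z)+d(\mathbf x,\mathbf y)$. ∎

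### 2.1. Proof of Theorem 2.1

Set $\mathcal E=\mathcal Y-\mathcal T$ and $\mathcal Y_t=\mathcal T+t\mathcal E$ for $0\le t\le1$. Note that $\epsilon/\sigma<\delta\le1/2$.

*Step 1: group the eigenvalues of $\mathcal T$.* View the $\theta_r$ as points on the circle $\mathbb R/\pi\mathbb Z$, where $\chi$ is the sine of arc length. Cut the circle in $J$ of the gaps between consecutive points for which $\chi(\mathbf c_r,\mathbf c_{r+1})\ge2\delta$. This divides the indices into nonempty groups $I_1,\dots,I_J$. If $r$ and $s$ lie in different groups, then both arcs from $\theta_r$ to $\theta_s$ contain a gap that was cut. The shorter arc has length at most $\pi/2$, and the sine increases on $[0,\pi/2]$. Hence
$$
\chi(\mathbf c_r,\mathbf c_s)\ge2\delta\qquad\text{whenever $r$ and $s$ lie in different groups.} \tag{2.2}
$$

*Step 2: enclose the groups.* Let $d$ be the metric of Lemma 2.3 for the norm
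$$
N(\mathbf x)=\max\big\{\|\mathbf x\|_2,\ \epsilon^{-1}\|\mathcal E(\mathbf x)\|_2\big\},
$$
with the second entry omitted if $\epsilon=0$. We have $N\ge\|\cdot\|_2$, with equality on real vectors by (1.1). Thus $\chi\ge d$, with equality on pairs of real vectors. Define the closed sets of lines
$$
\mathscr K_j=\{\mathbf x:\ d(\mathbf x,\mathbf c_r)\le\epsilon/\sigma\ \text{ for some }r\in I_j\}.
$$
If $\mathbf x\in\mathscr K_j$ and $\mathbf y\in\mathscr K_\ell$ with $j\neq\ell$, then (2.2) and the triangle inequality give
$$
\chi(\mathbf x,\mathbf y)\ge d(\mathbf x,\mathbf y)\ge2\delta-2\epsilon/\sigma>0. \tag{2.3}
$$
In particular, the $\mathscr K_j$ are disjoint. If $\mathbf x\neq\mathbf 0$ and $\mathcal Y_t(\mathbf x)=\mathcal T(\mathbf x)+t\mathcal E(\mathbf x)$ is singular, then (1.2) gives
$$
\sigma\min_r|[\mathbf c_r,\mathbf x]|\le\sigma_{\min}(\mathcal T(\mathbf x))\le\|\mathcal E(\mathbf x)\|_2\le\epsilon N(\mathbf x).
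$$
Since $N(\mathbf c_r)=1$, this says that $\mathbf x$ lies in one of the $\mathscr K_j$.

*Step 3: follow the eigenvalues.* Let $\mathbf u=(1,\mathrm i)$. Each $\mathbf c_r$ is a real unit vector, so $|[\mathbf c_r,\mathbf u]|=1$. By (1.1) and (1.2),
$$
\|\mathcal E(\mathbf u)\|_2\le\|\mathbf E_1\|_2+\|\mathbf E_2\|_2\le2\epsilon<\sigma\le\sigma_{\min}(\mathcal T(\mathbf u)).
$$
Therefore $\mathcal Y_t(\mathbf u)$ is invertible for every $t$. The polynomial $\det\mathcal Y_t(\mathbf x)$ is then nonzero, so it cannot vanish on all of $\mathbb R^2$, and $\mathcal Y_t$ is slice mix invertible.

Put $\mathbf w=(1,0)$. The generalized eigenvalues of $\mathcal Y_t$ are the spans of $\mathbf w-z\mathbf u$, where $z$ runs over the eigenvalues of the matrix $\mathcal Y_t(\mathbf u)^{-1}\mathcal Y_t(\mathbf w)$. This matrix is continuous in $t$, so the generalized eigenvalues form $R$ continuous paths, which start at $\mathbf c_1,\dots,\mathbf c_R$.

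By Step 2, each path stays in the union of the disjoint closed sets $\mathscr K_j$. It therefore stays in the one where it starts. Thus the set $\mathscr L^j$ of generalized eigenvalues of $\mathcal Y=\mathcal Y_1$ in $\mathscr K_j$ has exactly $|I_j|\ge1$ members, counted with multiplicity. These sets contain all the generalized eigenvalues of $\mathcal Y$, and (2.1) follows from (2.3). ∎

### 2.2. Subpencils of a tensor

The corollary drawn in [5, Section 3] now holds with radii that do not involve $\epsilon_2$. We repeat its short derivation. Below, $\cdot_3\,\mathbf U$ applies $\mathbf U$ to the mode-3 fibers, and the $k$th subpencil of a tensor consists of its frontal slices $2k-1$ and $2k$.

**Corollary 2.4.** *Let $\mathcal T,\mathcal Y\in\mathbb R^{R\times R\times K}$, let $\mathbf U\in\mathbb R^{K\times K}$ be orthogonal, and fix $J$. For $k\le\lfloor K/2\rfloor$, let $\rho_k$ be the radius $\sigma\delta$ of Theorem 2.1 for the $k$th subpencil of $\mathcal T\cdot_3\mathbf U$. Take $\rho_k=0$ if that subpencil does not meet the hypotheses. If $\|\mathcal T-\mathcal Y\|_{\rm F}^2<\sum_k\rho_k^2$, then some subpencil of $\mathcal Y\cdot_3\mathbf U$ is slice mix invertible and has at least $J$ distinct generalized eigenvalues.*

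*Proof.* Let $\mathcal E^k$ be the $k$th subpencil of $(\mathcal Y-\mathcal T)\cdot_3\mathbf U$. Then $\sum_k\|\mathcal E^k\|_{\rm F}^2<\sum_k\rho_k^2$, so $\|\mathcal E^k\|_{\rm sp}\le\|\mathcal E^k\|_{\rm F}<\rho_k$ for some $k$. Apply Theorem 2.1 to this subpencil. ∎

## 3. The adapted metric versus the chordal metric

If the spectral norm is taken over complex vectors, then $N=\|\cdot\|_2$ and $d=\chi$. Step 2 then gives the inclusion used in [5]: every generalized eigenvalue of $\mathcal Y$ is within chordal distance $\epsilon/\sigma$ of one of $\mathcal T$. The following example, which is not needed for the proof, shows that this inclusion can fail for the real spectral norm.

Let $\mathbf I$ be the $2\times2$ identity, let $\mathbf Q=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, and let $0<\epsilon<1/2$. Define $4\times4\times2$ tensors by
$$
\mathbf T_1=\mathbf I\oplus\mathbf 0,\quad \mathbf T_2=\mathbf 0\oplus\mathbf I,\qquad
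\mathbf Y_1=(1-\epsilon)\mathbf I\oplus\epsilon\mathbf Q,\quad \mathbf Y_2=\epsilon\mathbf Q\oplus(1-\epsilon)\mathbf I .
$$
The generalized eigenvalues of $\mathcal T$ are $(1,0)$ and $(0,1)$, each of multiplicity two. With $J=2$ and $\mathbf A,\mathbf B$ equal to the identity, we have $\sigma=1$ and $\delta=1/2$. For each real unit vector $\mathbf x$, the matrix $(\mathcal Y-\mathcal T)(\mathbf x)$ is $\epsilon$ times an orthogonal matrix. The real spectral norm of the perturbation is therefore $\epsilon$, and Theorem 2.1 applies.

The generalized eigenvalues of $\mathcal Y$ are $(1-\epsilon,\pm\mathrm i\epsilon)$ and $(\pm\mathrm i\epsilon,1-\epsilon)$. Each is at chordal distance
$$
\frac{\epsilon}{\sqrt{(1-\epsilon)^2+\epsilon^2}}>\epsilon
$$
from the nearest generalized eigenvalue of $\mathcal T$. So none of them lies in a chordal Bauer–Fike ball. Nevertheless, the chordal distance between the two clusters is
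$$
\frac{1-2\epsilon}{(1-\epsilon)^2+\epsilon^2}\ge1-2\epsilon,
$$
as (2.1) requires. At $\epsilon=1/2=\sigma\delta$ the two clusters meet at $(1,\pm\mathrm i)$. For this pencil and the real spectral norm, no larger radius keeps the clusters from coalescing.

## 4. Conclusion

We have proved the cluster theorem behind GESD from a singular value estimate, a triangle inequality, and the continuity of eigenvalues. For a real, slice mix invertible $R\times R\times 2$ tensor of real rank $R$, the single condition $\epsilon<\sigma\delta$ preserves both slice mix invertibility and the size of each cluster, under either convention for the spectral norm. In particular, the radius in [5] can be evaluated without estimating the distance to a singular pencil.
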